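\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\vp}{\varepsilon}
\newcommand{\hf}{\hat f}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diag}{\operatorname{diag}}

\title{Monotonicity preservation by kernel ridge regression\\ and other reproducing kernel estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which regression estimators built from a positive semidefinite kernel and an unpenalized intercept turn monotone data into monotone curves.
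(i) For one covariate, kernel ridge (Gaussian process) regression does so for all designs and ridge parameters if and only if the kernel has the variogram of a time-changed Brownian motion with a random drift. The answer is the same for every convex loss that is positive off the origin and zero there.
(ii) For a continuous kernel on an interval, and apart from regression on a single monotone feature, a spectral algorithm with a continuous filter does so if and only if, in addition, the filter is completely monotone as a function of the reciprocal eigenvalue.
(iii) For a fixed continuous kernel on a cube and vanishing regularization, the obstructions persist along every asymptotically uniform sequence of designs. Gradient flow fails for every universal kernel. Ridge regression fails in every dimension $d\ge2$ if the kernel's function space contains the smooth functions. In dimension one, among translation-invariant variograms with a spectral density, only the Brownian one works with ridge regression at arbitrarily small bandwidths.
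\end{abstract}

\section{Introduction and summary}\label{intro}

Let $(x_1,y_1),\dots,(x_n,y_n)$ be points of $\X\times\R$, where the set $\X\subseteq\R^d$ is ordered coordinatewise. Call these data \emph{co-monotone} if $y_i\le y_j$ whenever $x_i\le x_j$ and $x_i\ne x_j$. An estimator \emph{preserves monotonicity} if it maps all co-monotone data, of any size, to functions that are nondecreasing on $\X$.

For $d=1$, Pinelis \cite{pinelis} determined which of the classical kernel smoothers have this property. The Gasser--M\"uller estimator always has it, and the Priestley--Chao estimator never does. The Nadaraya--Watson estimator has it exactly when its kernel is log concave; for the sufficiency see also \cite{mukerjee}.

There is a second large family of kernel estimators, which includes kernel ridge regression, kriging, Gaussian process regression, kernel quantile regression, and kernel gradient descent. Here a \emph{kernel} is a symmetric positive semidefinite function $k$ on $\X\times\X$. Let $H$ be its reproducing kernel Hilbert space and let $Z_x:=k(\cdot,x)$, so that $g(x)=\ip g{Z_x}_H$ for $g\in H$. The \emph{variogram} of $k$ is
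\[
\ga(x,z):=\|Z_x-Z_z\|_H^2=k(x,x)+k(z,z)-2k(x,z).
\]
The following two classes of estimators depend on $k$ only through $\ga$.

The \emph{penalized estimator} is $\hf=c+g$, where $(c,g)\in\R\times H$ minimizes
\begin{equation}\label{eq:pen}
\frac1n\sum_{i=1}^n\ell\big(y_i-c-g(x_i)\big)+\la\|g\|_H^2 .
\end{equation}
Here $\la>0$, and the \emph{loss} $\ell\colon\R\to\R$ is convex, with $\ell(0)=0<\ell(u)$ for $u\ne0$. A minimizer exists, and its component $g$ is unique. For $\ell(u)=u^2$ we obtain the \emph{ridge estimator}. It is the posterior mean under a Gaussian process prior with covariance $k$, a flat prior on $c$, and Gaussian noise of variance $n\la$; cf.\ \cite{kw}.

To define the \emph{spectral estimators} \cite{bpr}, let $\mu$ be the empirical distribution of the design points $x_i$. Regard $y$ as an element of $L^2(\mu)$, by averaging the responses at tied points. Put
\[
\bar y:=\int y\,d\mu,\qquad \bar Z:=\int Z_x\,\mu(dx),\qquad
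\Sigma:=\int(Z_x-\bar Z)\otimes(Z_x-\bar Z)\,\mu(dx).
\]
Let $\sigma_j$ be the positive eigenvalues of $\Sigma$, with orthonormal eigenvectors $E_j$. The functions $e_j(x):=\sigma_j^{-1/2}\ip{Z_x-\bar Z}{E_j}_H$ are defined on all of $\X$, and they are orthonormal and of mean zero in $L^2(\mu)$. The estimator is
\begin{equation}\label{eq:spec}
\hf=S_\la y:=\bar y+\sum_j\varphi(\sigma_j/\la)\,\ip y{e_j}_{L^2(\mu)}\,e_j ,
\end{equation}
where the \emph{filter} $\varphi\colon(0,\infty)\to[0,\infty)$ is continuous and tends to $1$ at infinity. The filter $s/(1+s)$ gives the ridge estimator, and $1-(1+s)^{-p}$ with $p=2,3,\dots$ gives iterated ridge regression. The filter $1-e^{-s}$ gives \emph{gradient flow} stopped at time $1/\la$; cf.\ \cite{yrc}.

This paper addresses the following question.
\begin{itemize}
\item For which kernels, losses, and filters do these estimators preserve monotonicity?
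\end{itemize}
Theorems~\ref{th:kernel} and~\ref{th:filter} answer it when all designs are allowed. Theorems~\ref{th:gf}, \ref{th:ridge}, and~\ref{th:stat} concern designs such as regular grids and uniform random samples. The proofs are in Section~\ref{proofs}.

\begin{theorem}\label{th:kernel}
Let $k$ be any kernel on any set $\X\subseteq\R$, let $\ell$ be any loss as above, and let $\la_n>0$ tend to $0$. The following are equivalent.
\begin{enumerate}[(i)]
\item The penalized estimator that uses $\la=\la_n$ for data of size $n$ preserves monotonicity.
\item The penalized estimator preserves monotonicity for every $\la>0$.
\item For some real $a,b\ge0$ and some nondecreasing $F\colon\X\to\R$,
\begin{equation}\label{eq:BM}
\ga(x,z)=a\,|F(x)-F(z)|+b\,\big(F(x)-F(z)\big)^2\qquad\text{for all }x,z\in\X.
\end{equation}
\end{enumerate}
\end{theorem}

Formula \eqref{eq:BM} is the variogram of $\sqrt a\,W(F(x))+\sqrt b\,\zeta F(x)$, where $W$ is a two-sided Brownian motion and $\zeta$ is an independent standard normal variable. No continuity, stationarity, or strict positivity of $k$ is assumed. Condition (i) covers Gaussian process regression with a fixed noise variance.

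If $\X$ is an interval and $\ga(x,z)$ depends only on $t=x-z$, then \eqref{eq:BM} reduces to $a|t|+bt^2$. This excludes the Gaussian kernel and all Mat\'ern kernels, the exponential one included, at every bandwidth. For a small example, take the variogram $|t|^p$ and the data $(0,0),(1,1),(2,1)$. As $\la\to0$, the value $\hf(3/2)$ tends to about $0.90$ for $p=1/2$ and to about $1.04$ for $p=3/2$. A monotone interpolant must take the value $1$ there.

Two ingredients of Theorem~\ref{th:kernel} have classical counterparts. For the squared loss and $b=0$, the monotonicity of the fitted values amounts to the stochastic monotonicity of birth-and-death chains \cite{kk}. The orthogonality property from which we derive \eqref{eq:BM} is a wide-sense, time-changed form of Hammersley's harness property \cite{hammersley}, whose connection with Brownian motion with drift is well known; see \cite{my}. We are not aware of an earlier characterization of the monotonicity-preserving positive semidefinite kernels.

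Recall that a function $\Phi$ on $(0,\infty)$ is \emph{completely monotone} if it is smooth and $(-1)^m\Phi^{(m)}\ge0$ for all $m\ge0$.

\begin{theorem}\label{th:filter}
Let $k$ be a continuous kernel on an interval $\X\subseteq\R$. The spectral estimator with filter $\varphi$ preserves monotonicity for every $\la>0$ if and only if one of the following holds:
\begin{enumerate}[(a)]
\item $\ga$ has the form \eqref{eq:BM} with $a=0$;
\item $\ga$ has the form \eqref{eq:BM}, and $\Phi(s):=\varphi(1/s)$ is completely monotone.
\end{enumerate}
\end{theorem}

Case (a) is shrunken linear regression on the single feature $F$. In case (b), $\Phi$ is convex and nonincreasing, with $\Phi(0+)=1$. So $1-\varphi(s)=o(1/s)$ at infinity is possible only if $\varphi\equiv1$. Hence, outside case (a), no continuous kernel makes gradient flow or iterated ridge regression preserve monotonicity. The divided-difference step in the proof follows Micchelli and Willoughby \cite{mw}, who studied functions of Stieltjes matrices.

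The necessity proofs for these two theorems use designs with many ties. One could hope that more regular designs behave better, so we now pass to a much weaker requirement. Let $\X=D:=[0,1]^d$. Say that a spectral estimator preserves monotonicity \emph{along uniform designs} if there exist
\begin{itemize}
\item a sequence of designs whose empirical distributions $\mu_n$ converge weakly to the uniform distribution on $D$, and
\item a sequence of positive numbers $\la_n\to0$,
\end{itemize}
such that, for each $n$, the estimator with parameter $\la_n$ maps all co-monotone data on the $n$th design to nondecreasing functions on $D$.

If this requirement fails, then there are $\la_0>0$ and a weak neighborhood of the uniform distribution such that monotonicity is violated, for suitable responses, at every design in the neighborhood and every $\la\le\la_0$. This applies to all fine enough regular grids and, almost surely, to all large enough uniform random samples.

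\begin{theorem}\label{th:gf}
Let $d\ge1$, and let $k$ be a continuous kernel on $D$ that is universal, in the sense that $H$ is dense in $C(D)$. Then gradient flow does not preserve monotonicity along uniform designs.
\end{theorem}

\begin{theorem}\label{th:ridge}
Let $k$ be a continuous kernel on $D$. The ridge estimator does not preserve monotonicity along uniform designs in any of the following cases:
\begin{enumerate}[(a)]
\item $d\ge2$ and $C^\infty(D)\subseteq H+\R$;
\item $d=1$, $C^\infty(D)\subseteq H+\R$, and $\sup_{|x-z|\le t}\ga(x,z)=o(t)$ as $t\downarrow0$;
\item $d\ge1$ and $H$ is a dense subspace of $C^1(D)$.
\end{enumerate}
\end{theorem}

Case (a) covers all Mat\'ern kernels in two or more variables, since their spaces are Sobolev spaces. Case (b) covers univariate Mat\'ern kernels of smoothness $\nu>1/2$. Case (c) covers the Gaussian kernel. The bandwidth is arbitrary in all three examples. The obstruction in (a) and (b) is of Korovkin type; compare Sidorov's bounds \cite{sidorov} for univariate shape-preserving operators of finite rank. Another impossibility result for linear methods in several variables, concerning monotone extension of boundary data, is in \cite{ddm}.

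The last theorem also covers rough kernels.

\begin{theorem}\label{th:stat}
Let $m\ge0$ be an even function on $\R$ with $0<\int\min(1,\xi^2)\,m(\xi)\,d\xi<\infty$, and let
\begin{equation}\label{eq:m}
\Gamma(t):=\frac1\pi\int_\R(1-\cos t\xi)\,m(\xi)\,d\xi .
\end{equation}
For a bandwidth $h>0$, consider the ridge estimator on $[0,1]$ with the variogram $\Gamma((x-z)/h)$. There are arbitrarily small $h$ for which it preserves monotonicity along uniform designs if and only if $\Gamma(t)\equiv a|t|$ for some $a>0$.
\end{theorem}

\begin{remark}\label{rem}
The intercept in Theorem~\ref{th:kernel} is needed. Without it, the ridge estimator for $n=1$ is a positive multiple of $y_1k(\cdot,x_1)$. Since $y_1$ may have either sign, only constant kernels preserve monotonicity.

The restriction $\X\subseteq\R$ is also natural. On $\R^d$ with $d\ge2$, any responses at two incomparable points $x,z$ are co-monotone. So $Z_x-Z_z$ must be a constant function, which gives $\ga(x,z)=0$. Any two points are both incomparable with some third point, and hence only $\ga\equiv0$ works for all designs.
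\end{remark}

\section{Discussion}\label{discuss}

\subsection{Regression settings}
Noisy regression data are rarely co-monotone. A standard way to estimate a monotone regression function is to isotonize the responses and then smooth them \cite{mukerjee,mammen}. As stressed in \cite{pinelis}, this guarantees a monotone curve only if the smoother preserves monotonicity. Theorems~\ref{th:kernel} and~\ref{th:filter} list the reproducing kernel smoothers that can be used for the second step at all designs. Their outputs are piecewise affine in $F(x)$. For $F(x)=x$, $b=0$, and the squared loss, the estimator is the linear smoothing spline.

Many methods impose monotonicity on Gaussian processes and kernel machines by constraints or projections; see e.g.\ \cite{ld,cmr,as}. Theorem~\ref{th:kernel} shows that, outside the family \eqref{eq:BM}, some such device is needed even when the data are already monotone.

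Within the family \eqref{eq:BM}, the conclusion holds for all $F,a,b,\la$, and $\ell$ at once. These may therefore be chosen from the data in any way, for instance by cross-validation or marginal likelihood. The resulting curves may also be averaged, as in a hierarchical Bayes model.

\subsection{Matchings}
As explained in \cite{pinelis}, data obtained by matching two sorted lists are co-monotone by construction. Examples are empirical distribution functions, empirical quantile functions, and Q-Q plots. Here exact monotonicity matters, because any decrease of a smoothed distribution function is a negative value of the density estimate. The empirical quantile function has the design $(1/n,\dots,n/n)$, so Theorems~\ref{th:gf}--\ref{th:stat} apply to it directly.

\subsection{Scope}
The negative results assert that a violation occurs for some co-monotone responses. They give no lower bound on its size. In Theorems~\ref{th:gf}--\ref{th:stat}, the kernel and its bandwidth are held fixed as $n\to\infty$. We do not classify all kernels for which the ridge estimator preserves monotonicity along uniform designs.

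\section{Proofs}\label{proofs}

\begin{proof}[Proof of Theorem~\ref{th:kernel}]
The optimality conditions for \eqref{eq:pen} are
\begin{equation}\label{eq:kkt}
g=\sum_i\alpha_iZ_{x_i},\qquad \sum_i\alpha_i=0,\qquad 2n\la\alpha_i\in\partial\ell\big(y_i-\hf(x_i)\big).
\end{equation}
Thus $\alpha_i>0$ implies $\hf(x_i)\le y_i$, and $\alpha_i<0$ implies $\hf(x_i)\ge y_i$. Also,
\begin{equation}\label{eq:vario}
\hf(x)=\text{const}-\tfrac12\sum_i\alpha_i\,\ga(x,x_i).
\end{equation}
The implication (ii)$\Rightarrow$(i) is trivial.

\smallskip
\emph{(iii)$\Rightarrow$(ii).} Let $t_1<\dots<t_N$ be the distinct values among the $F(x_i)$, and let $t_0:=-\infty$, $t_{N+1}:=\infty$. Put
\[
q_j:=\sum_{i\colon F(x_i)>t_j}\alpha_i\qquad(j=0,\dots,N),
\]
so that $q_0=q_N=0$. By \eqref{eq:vario} and \eqref{eq:BM}, $\hf=G\circ F$ for a continuous piecewise affine function $G$ on $\R$, whose slope on $(t_j,t_{j+1})$ is
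\begin{equation}\label{eq:slope}
aq_j+\beta,\qquad\text{where}\quad \beta:=b\sum_i\alpha_iF(x_i)=b\sum_{l=1}^{N-1}q_l\,(t_{l+1}-t_l).
\end{equation}
If all $q_j\ge0$, then all the slopes are nonnegative.

Otherwise, let $j,\dots,j'$ be a maximal run of consecutive indices at which $q$ attains its negative minimum. Then $1\le j\le j'\le N-1$, $q_{j-1}>q_j$, and $q_{j'}<q_{j'+1}$. So there are $i,i'$ with $F(x_i)=t_j$, $F(x_{i'})=t_{j'+1}$, and $\alpha_i>0>\alpha_{i'}$. Since $x_i<x_{i'}$,
\[
G(t_j)\le y_i\le y_{i'}\le G(t_{j'+1}).
\]
On $[t_j,t_{j'+1}]$ the function $G$ is affine, with the smallest of the slopes \eqref{eq:slope}. So again all the slopes are nonnegative, and $\hf$ is nondecreasing.

\smallskip
\emph{(i)$\Rightarrow$(iii).} In this part, inner products and norms are those of $H$. All intervals $B=[s,t]$ have endpoints in $\X$, and $Z(B):=Z_t-Z_s$. First we establish the following property.
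\begin{itemize}
\item[(P)] Take two or three points of $\X$ between which the consecutive increments of $Z$ are linearly independent, and prescribe nondecreasing values at them. Let $g^*$ be the unique element of the span of these increments that interpolates the values up to an additive constant. Then $g^*$ is nondecreasing on $\X$.
\end{itemize}
Repeat each data point equally often, and let $n\to\infty$. The minimum of \eqref{eq:pen} is at most $\la_n\|g^*\|^2\to0$, so the residuals tend to $0$. By \eqref{eq:kkt}, $g$ lies in the span of the increments. Hence $g\to g^*$, and (P) follows from (i). The rest of the proof uses only (P).

With two points, (P) says that each function $Z(A)$ is nondecreasing. That is,
\begin{equation}\label{eq:pos}
\ip{Z(A)}{Z(B)}\ge0\qquad\text{for all intervals }A,B.
\end{equation}
Next, let $B'\subseteq B$ and $Z(B)\ne0$. Choose $\theta$ so that $R:=Z(B')-\theta Z(B)$ is orthogonal to $Z(B)$. We claim that
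\begin{equation}\label{eq:harness}
R\perp Z(A)\quad\text{whenever $A$ and $B$ do not overlap.}
\end{equation}
By taking differences, we may assume that $A$ is adjacent to $B$. The claim is clear if $Z(A)$ is a multiple of $Z(B)$. Otherwise (P) gives a nondecreasing $g^*$ in the span of $Z(A)$ and $Z(B)$, with increment $1$ over $A$ and increment $0$ over $B$. Its increment over $B'$ is then $0$ as well, so $g^*\perp R$. Since $Z(A)$ lies in the span of $g^*$ and $Z(B)$, \eqref{eq:harness} follows.

Assume that $\ga\not\equiv0$, and fix an interval $I=[v,w]$ with $Z(I)\ne0$. Let
\[
F(x):=\ip{Z_x-Z_v}{Z(I)}/\|Z(I)\|^2,
\]
and write $F(B)$ for the increment of $F$ over $B$. Then $F(I)=1$. By \eqref{eq:pos}, $F$ is nondecreasing, and $\|Z(I)\|^2F(B)\ge\|Z(B)\|^2$ for $B\subseteq I$. For such $B$, therefore, $F(B)=0$ if and only if $Z(B)=0$.

If $B'\subseteq B\subseteq I$, then \eqref{eq:harness} gives $R\perp Z(I)$, that is, $\theta=F(B')/F(B)$. Consider the ratio
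\[
\frac{\ip{Z(A)}{Z(B)}}{F(A)F(B)}
\]
for non-overlapping $A,B\subseteq I$ with $F(A)F(B)>0$. By \eqref{eq:harness}, it does not change when either interval is shrunk or enlarged within this class of pairs. Every pair can be enlarged to one of the form $([v,s],[s,w])$. Two such pairs, with split points $s\le t$, can both be shrunk to $([v,s],[t,w])$. So the ratio is a constant $b$, and $b\ge0$ by \eqref{eq:pos}. If there is no such pair, let $b:=0$.

Thus $\ip{Z(A)}{Z(B)}=bF(A)F(B)$ for all non-overlapping $A,B\subseteq I$. With $a:=\|Z(I)\|^2-b$, we get for $B\subseteq I$
\[
\|Z(B)\|^2=\ip{Z(B)}{Z(I)}-bF(B)\big(1-F(B)\big)=aF(B)+bF(B)^2 .
\]
If $b=0$, then $a>0$. If $b>0$, then $0<F(B)<1$ for some $B$, and
\[
0\le\|Z(B)-F(B)Z(I)\|^2=aF(B)\big(1-F(B)\big)
\]
gives $a\ge0$. So \eqref{eq:BM} holds on $I\cap\X$.

Finally, fix $s_0<s_1$ with $\ga(s_0,s_1)>0$, and exhaust $\X$ by increasing intervals $I_m\supseteq[s_0,s_1]$. Normalize the corresponding triples $(a_m,b_m,F_m)$ so that $F_m(s_0)=0$ and $F_m(s_1)=1$. Then $a_m+b_m=\ga(s_0,s_1)$, so $(a_m,b_m)\to(a,b)\ne(0,0)$ along a subsequence. For fixed $x$ and large $m$, the number $|F_m(x)|$ is the unique nonnegative root $u$ of $a_mu+b_mu^2=\ga(x,s_0)$, and the sign of $F_m(x)$ is determined by that of $x-s_0$. Hence $F_m$ converges pointwise along the subsequence. The limit is nondecreasing and satisfies \eqref{eq:BM} on $\X$.
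\end{proof}

From now on, let $Tv:=\sum_j\sigma_j\ip v{e_j}e_j$, and let unlabeled inner products and norms be those of $L^2$. If $v$ has mean zero, then
\begin{equation}\label{eq:T}
Tv=\text{const}-\tfrac12\int\ga(\cdot,z)v(z)\,\mu(dz),\qquad
\ip v{Tv}=-\tfrac12\iint\ga(x,z)v(x)v(z)\,\mu(dx)\mu(dz).
\end{equation}

We shall use Bernstein's theorem \cite[Chapter~IV]{widder} in the following form. For a continuous $\Phi$ on $(0,\infty)$, complete monotonicity is equivalent to each of these two conditions:
\begin{itemize}
\item $\Phi$ is the Laplace transform of a nonnegative measure on $[0,\infty)$;
\item its divided differences satisfy $(-1)^{m-1}\Phi[s_1,\dots,s_m]\ge0$ for all $m\ge1$ and all distinct positive $s_1,\dots,s_m$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{th:filter}]
\emph{Sufficiency.} In case (a), \eqref{eq:spec} is a constant plus a nonnegative multiple of $\operatorname{Cov}_\mu(y,F)\,F$. This covariance is nonnegative for co-monotone data.

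In case (b), $\Phi(s)=\int e^{-ts}\,\varpi(dt)$ for a probability measure $\varpi$. Fix $t>0$, and apply the ridge estimator with parameter $t\la/N$ to the data $N$ times in succession. By Theorem~\ref{th:kernel}, the result is nondecreasing. Letting $N\to\infty$, we see that
\[
\bar y+\sum_je^{-t\la/\sigma_j}\ip y{e_j}e_j
\]
is nondecreasing. By continuity, this holds for $t=0$ too. Integration with respect to $\varpi$ gives \eqref{eq:spec}.

\smallskip
\emph{Necessity.} Letting $\la\to0$ in \eqref{eq:spec} yields (P), and hence \eqref{eq:BM}. Suppose that (a) fails. Then $a>0$, and $F$ is continuous and nonconstant, so its range contains an interval.

Take a design with $F$-values $t_1<\dots<t_{m+1}$ and masses $w_1,\dots,w_{m+1}$, where $m\ge2$. Let $\Delta_j:=t_{j+1}-t_j$. For a mean-zero function $v$ on the design, put $q_j:=\sum_{i>j}w_iv_i$ for $j=1,\dots,m$. By \eqref{eq:T} and the computation \eqref{eq:slope}, the vector of consecutive increments of $Tv$ is $Gq$, where now
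\[
G:=a\diag(\Delta)+b\Delta\Delta^\top
\]
is a positive definite matrix. The vector of consecutive increments of $v$ is $Bq$, where $B$ is symmetric and tridiagonal, with
\begin{equation}\label{eq:B}
B_{jj}=1/w_j+1/w_{j+1},\qquad B_{j,j+1}=-1/w_{j+1}.
\end{equation}
So $T^{-1}$ acts on increments as $BG^{-1}$, and $S_\la$ acts on increments as
\[
\Phi(\la BG^{-1})=G^{1/2}\,\Phi(\la G^{-1/2}BG^{-1/2})\,G^{-1/2}.
\]
This matrix must have nonnegative entries.

Replace $(\Delta,\la)$ by $(\vp\Delta,\vp a\la)$ and let $\vp\downarrow0$. By the continuity of $\Phi$, the matrix $\Phi(J)$ has nonnegative entries for
\[
J=\diag(\Delta)^{-1/2}\,B\,\diag(\Delta)^{-1/2}.
\]
Here the $\Delta_j$ and $w_i$ may be arbitrary positive numbers, because rational masses are dense and their normalization is absorbed by $\la$.

Every positive definite tridiagonal matrix $J$ with negative entries next to the diagonal has this form. Indeed, $J^{-1}$ has positive entries, and hence so does $u:=J^{-1}(1,0,\dots,0,1)^\top$. The first and last row sums of $\diag(u)\,J\diag(u)$ are positive, and the other row sums vanish. So this matrix has the form \eqref{eq:B}, and we may take $\Delta_j=u_j^2$.

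Any distinct positive $s_1,\dots,s_m$ are the eigenvalues of such a $J$: take the Jacobi matrix of the uniform distribution on these points and reverse the signs off the diagonal. Then $\Phi(J)=p(J)$, where $p$ is the polynomial of degree less than $m$ that interpolates $\Phi$ at the $s_i$. Only the power $J^{m-1}$ contributes to the corner entry, so
\[
0\le\Phi(J)_{1m}=\Phi[s_1,\dots,s_m]\prod_{j=1}^{m-1}J_{j,j+1}.
\]
Since also $\Phi\ge0$, Bernstein's theorem shows that (b) holds.
\end{proof}

The remaining proofs begin with a passage to the uniform distribution on $D$. For a continuous kernel, the definitions of $\Sigma$, $e_j$, $T$, and $S_\la$ make sense for this distribution, and from now on these symbols refer to it.

Let $\M$ be the closed convex cone of functions in $L^2(D)$ that have a nondecreasing version on the open cube. The continuous nondecreasing functions are dense in $\M$. Let $\Pi$ be the metric projection onto $\M$, that is, isotonic regression. We use the following standard facts \cite{bbbb}. A function $u\in\M$ equals $\Pi g$ if and only if $r:=g-u$ satisfies
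\begin{equation}\label{eq:moreau}
\ip ru=0\qquad\text{and}\qquad\ip rv\le0\quad\text{for all }v\in\M.
\end{equation}
In particular, $r$ has mean zero. The map $\Pi$ is order preserving and commutes with adding constants, so it does not increase distances in $L^\infty$. For $d=1$ and continuous $g$, the function $\Pi g$ is continuous, and it is locally constant on the set where it differs from $g$.

If $S$ is a linear operator with $S\M\subseteq\M$, then \eqref{eq:moreau} gives $\ip r{(I-S)\Pi g}\ge0$. That is,
\begin{equation}\label{eq:key}
\ip r{(I-S)r}\le\ip r{(I-S)g}\qquad\text{for }r=g-\Pi g.
\end{equation}
This is the elementary half of the invariance criteria of Br\'ezis and Pazy \cite{bp} and Ouhabaz \cite{ouhabaz}.

\begin{lemma}\label{lem}
Let $k$ be continuous on $D$.
\begin{enumerate}[(i)]
\item If the ridge estimator preserves monotonicity along uniform designs, then $S_\la\M\subseteq\M$ for all $\la>0$.
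\item Suppose that gradient flow preserves monotonicity along uniform designs, and that $\sigma>0$ is not an eigenvalue of $\Sigma$. Then the orthogonal projection onto the finite-dimensional space $V_\sigma:=\operatorname{span}\big(\{1\}\cup\{e_j\colon\sigma_j>\sigma\}\big)$ maps $\M$ into $\M$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to consider a continuous nondecreasing $y$. For the design $\mu_n$, the estimator that multiplies the coefficient of each eigenfunction with eigenvalue $s$ by $s\,q(s)$ is
\begin{equation}\label{eq:op}
x\mapsto\bar y_n+\ip{Z_x-\bar Z_n}{q(\Sigma_n)Y_n}_H,\qquad Y_n:=\int(Z_z-\bar Z_n)\,y(z)\,\mu_n(dz).
\end{equation}
The map $x\mapsto Z_x$ is continuous on the compact set $D$. So $\bar y_n,\bar Z_n,Y_n,\Sigma_n$ converge in norm to their counterparts for the uniform distribution. Note also that iterates of a monotonicity-preserving estimator on a fixed design preserve monotonicity, and so do mixtures of such iterates.

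(i) Fix $\la>0$. For large $n$ we have $p:=\la_n/\la<1$, and
\[
\frac s{s+\la}=\sum_{N\ge1}p(1-p)^{N-1}\Big(\frac s{s+\la_n}\Big)^N .
\]
So the ridge estimator for $\mu_n$ with parameter $\la$ is a mixture of iterates of the one with parameter $\la_n$. Now let $n\to\infty$ in \eqref{eq:op} with $q(s)=1/(s+\la)$.

(ii) Let $t_n:=1/\la_n$ and $N_n:=\lceil e^{\sigma t_n}\rceil$. The $N_n$th iterate of the estimator is \eqref{eq:op} with $q_n(s):=(1-e^{-t_ns})^{N_n}/s$ and $q_n(0):=0$. Choose $\vp\in(0,\sigma)$ so that the spectra of $\Sigma$ and, for large $n$, of $\Sigma_n$ avoid $[\sigma-\vp,\sigma+\vp]$. For $s\le\sigma-\vp$,
\[
0\le q_n(s)\le t_n\exp\big\{-(N_n-1)e^{-(\sigma-\vp)t_n}\big\}\to0 .
\]
For $s\ge\sigma+\vp$, we have $0\le1-s\,q_n(s)\le N_ne^{-(\sigma+\vp)t_n}\to0$. Hence $q_n(\Sigma_n)\to q(\Sigma)$ in norm, where $q(s)=1/s$ for $s>\sigma$ and $q(s)=0$ otherwise. The iterates therefore converge uniformly to the projection of $y$ onto $V_\sigma$, which is thus nondecreasing.
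\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gf}]
Suppose the contrary. Apply \eqref{eq:key} to the projection in Lemma~\ref{lem}(ii) and to $g\in V_\sigma$. The right-hand side vanishes, so $r\in V_\sigma$. Thus
\begin{equation}\label{eq:closed}
\Pi(V_\sigma)\subseteq V_\sigma .
\end{equation}
The $E_j$ span the same closed subspace of $H$ as the vectors $Z_x-\bar Z$. So every function in $H$ is a uniform limit of functions in $\bigcup_\sigma V_\sigma$, and this increasing union is dense in $C(D)$. We shall show that, for small $\sigma$, \eqref{eq:closed} contradicts the continuity of the functions in $V_\sigma$.

\smallskip
\emph{Step 1: test functions.} Let $Q:=[0.4,0.6]^d$ and $\one:=(1,\dots,1)$. Take a smooth $\chi\ge0$ that is supported in $[1/4,3/4]^d$ and is at least $1$ on $[0.3,0.7]^d$. Put
\[
r_0:=\sum_j\partial_j\chi,\qquad u_0(x):=\min(x_1-\tfrac14,\,0),\qquad g_0:=u_0+r_0,
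\]
where subscripts on $x$ now denote coordinates. Integration along lines parallel to $\one$ shows that $\ip{r_0}v\le0$ for $v\in\M$. Also, $u_0r_0=0$. So $\Pi g_0=u_0$ by \eqref{eq:moreau}. Fix, in addition, a continuous probability density $\psi_0$ supported in $Q$.

Call a subset $U$ of the open cube an \emph{upper set} if its indicator is nondecreasing. There is $c_0>0$, depending only on $d$, such that
\begin{equation}\label{eq:cut}
\int_Ur_0\le-c_0\qquad\text{for every upper set $U$ whose boundary meets $Q$.}
\end{equation}
Indeed, on a line $\tau\mapsto x+\tau\one$ that meets $U$, the integral of $r_0$ over $U$ equals minus the value of $\chi$ at the point where the line enters $U$. Let $x^0\in\partial U\cap Q$ and $|x-x^0|_\infty<0.05$. Then $x+0.05\,\one\in U$ and $x-0.05\,\one\notin U$. So the line through $x$ enters $U$ at a point where $\chi\ge1$. Fubini's theorem gives \eqref{eq:cut}.

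Let $0<\eta<\min(c_0/2,1/24)$. Choose $\sigma$ and $g,\psi\in V:=V_\sigma$ with $\|g-g_0\|_\infty\le\eta$ and $\|\psi-\psi_0\|_\infty\le\eta$. By \eqref{eq:closed}, $u:=\Pi g$ and $r:=g-u$ belong to $V$. Moreover, $\|u-u_0\|_\infty\le\eta$ and $\|r-r_0\|_\infty\le2\eta<c_0$.

By \eqref{eq:moreau}, $\int_Ur\le0$ for all upper sets $U$. Call $U$ \emph{tight} if $\int_Ur=0$. By \eqref{eq:cut}, a tight set either contains $Q$ or is disjoint from it.

\smallskip
\emph{Step 2: projection onto a face of $\M$.} Let $\F:=\{v\in\M\colon\ip rv=0\}$, and let $\Pi_\F$ be the metric projection onto this closed convex cone. For $v\in\F$, the function $s\mapsto\int_{\{v>s\}}r$ is nonpositive and right-continuous, and its integral over $\R$ is $\ip rv=0$. So all the sets $\{v>s\}$ are tight. In particular, $v$ is constant on $Q$.

Intersections of two tight sets are tight, since $\int_{U\cap U'}r+\int_{U\cup U'}r=\int_Ur+\int_{U'}r$. The same then holds for countable intersections. So there is a tight set $U_*\supseteq Q$ that is contained, up to a null set, in every tight set containing $Q$. As $u\in\F$, one such set is $\{u>-2\eta\}$, and it misses $\{x_1\le1/8\}$. Hence the volume of $U_*$ satisfies $0<|U_*|<1$.

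Let $v_*:=1_{U_*}/|U_*|\in\F$. If $v\in\F$ has the value $s$ on $Q$, then $v\ge s$ almost everywhere on $U_*$. So $\ip{\psi_0-v_*}v\le0$, with equality for $v=v_*$. Therefore
\[
\Pi_\F\psi_0=v_* .
\]

\emph{Step 3: the contradiction.} For any $f\in L^2(D)$,
\begin{equation}\label{eq:face}
\Pi(f+Mr)\to\Pi_\F f\quad\text{in $L^2$ as }M\to\infty .
\end{equation}
Indeed, $v_M:=\Pi(f+Mr)$ minimizes $\|v-f\|^2+2M|\ip rv|$ over $\M$, and this minimum is at most $\|\Pi_\F f-f\|^2$. So every weak limit point of the bounded family $(v_M)$ lies in $\F$ and equals $\Pi_\F f$. The bound $\|v_M-f\|\le\|\Pi_\F f-f\|$ then gives strong convergence.

By \eqref{eq:closed} and \eqref{eq:face}, $\Pi_\F\psi\in V$, so $\Pi_\F\psi$ is continuous. Since $\Pi$ does not increase distances in $L^\infty$, \eqref{eq:face} also gives $|\Pi_\F\psi-v_*|\le\eta$ almost everywhere. But $v_*$ takes only the values $0$ and $1/|U_*|>1$, each on a set of positive measure. As $D$ is connected and $\eta<1/2$, no continuous function is that close to $v_*$.
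\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ridge}]
Suppose the contrary. By Lemma~\ref{lem}(i), \eqref{eq:key} holds with $S=S_\la$ for all $\la>0$. The positive semidefinite operator $A:=(I-S_\la)/\la$ vanishes on constants and equals $(T+\la)^{-1}$ on mean-zero functions. The variational description of ridge regression gives
\begin{equation}\label{eq:var}
\la\ip f{Af}=\min_{c\in\R,\,g\in H}\big(\|f-c-g\|^2+\la\|g\|_H^2\big).
\end{equation}
In particular, for $f\in H+\R$ we have $\ip f{Af}\le|f|_H^2$, where $|f|_H:=\inf\{\|g\|_H\colon f-g\text{ is constant}\}$.

\smallskip
\emph{Cases (a) and (b).} Let $0<\de<1/8$, write $z=(z_1,z')$, and put $\theta(z'):=\de^2-|z'|^2$. (For $d=1$, omit $z'$.) Define
\[
P(z):=\frac{z_1^3}3-\theta(z')z_1+2\sum_{j\ge2}z_j,\qquad
\rho(z):=\Big(\frac{z_1^3}3-\theta(z')z_1\Big)\,1_{\{z_1^2\le3\theta(z')\}} .
\]
The function $P-\rho$ is continuous and nondecreasing on $[-1,1]^d$. On each line parallel to the first axis, $\rho$ is odd in $z_1$ and nonpositive for $z_1>0$, and $P-\rho$ is constant on the support of $\rho$.

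For $x\in[1/4,3/4]^d$, let $g_x:=P(\cdot-x)$ and $r_x:=\rho(\cdot-x)$. The properties just listed and \eqref{eq:moreau} show that $r_x=g_x-\Pi g_x$. So, by \eqref{eq:key},
\begin{equation}\label{eq:rx}
\ip{r_x}{Ar_x}\le\ip{r_x}{Ag_x}.
\end{equation}
The function $\rho$ has mean zero and is supported in $\{|z|\le2\de\}$. By scaling, $\|\rho\|_1=c_1\de^{d+3}$ and $\|\rho\|^2=c_2\de^{d+6}$, with $c_1,c_2>0$ depending only on $d$.

We bound the average of the right-hand side of \eqref{eq:rx} over $x$. Fix a smooth probability density $\chi$ supported in $[1/4,3/4]^d$. Expand $g_x(z)=\sum_{|\alpha|\le3}p_\alpha(x)z^\alpha$, where the $p_\alpha$ are polynomials with coefficients bounded uniformly in $\de$. Then
\[
\int\chi(x)\ip{r_x}{Ag_x}\,dx=\sum_\alpha\ip{\rho*(\chi p_\alpha)}{Az^\alpha}\le\sum_\alpha|\rho*(\chi p_\alpha)|_H\,|z^\alpha|_H .
\]
Since $\rho$ has mean zero, every derivative of $\rho*(\chi p_\alpha)$ is uniformly $O(\de\|\rho\|_1)=O(\de^{d+4})$. The space $H+\R$ is the reproducing kernel Hilbert space of $k+1$, and the inclusion of $C^\infty(D)$ in it is continuous by the closed graph theorem. So the last sum is at most $C\de^{d+4}$, with $C$ independent of $\de$ and $\la$.

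For the left-hand side of \eqref{eq:rx}, let $\omega(t):=\sup_{|x-z|\le t}\ga(x,z)$. By the Cauchy--Schwarz inequality and \eqref{eq:T},
\[
\|\rho\|^4\le\ip{r_x}{(T+\la)r_x}\ip{r_x}{Ar_x}\le\big(\omega(4\de)\|\rho\|_1^2+\la\|\rho\|^2\big)\ip{r_x}{Ar_x}.
\]
Average over $x$ and let $\la\to0$. This gives $c_2^2\de^{2d+12}\le Cc_1^2\,\omega(4\de)\,\de^{3d+10}$. Hence, for some $c>0$,
\[
\omega(4\de)\ge c\,\de^{2-d}\qquad\text{for all }\de\in(0,1/8).
\]
For $d\ge2$ this contradicts the continuity of $k$. For $d=1$ it contradicts the assumption in (b).

\smallskip
\emph{Case (c).} Let $g\in H$ and $r:=g-\Pi g$. By \eqref{eq:key} and the Cauchy--Schwarz inequality, $\ip r{Ar}\le\ip g{Ag}\le\|g\|_H^2$ for all $\la$. By \eqref{eq:var}, $r$ is then an $L^2$ limit of functions $c_\la+g_\la$ with $\|g_\la\|_H\le\|g\|_H$. By weak compactness, $r$ has a version in $H+\R\subseteq C^1(D)$.

Write $s:=z_1-1/2$, and take $g\in H$ close in $C^1(D)$ to
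\[
g_0(z):=s^3/3-s/64+\sum_{j\ge2}z_j .
\]
Let $u$ be obtained from $g$ by univariate isotonic regression on each line parallel to the first axis. Then $u$ is continuous. It is also nondecreasing in $z_2,\dots,z_d$, because $g$ is and isotonic regression is order preserving. By \eqref{eq:moreau}, $u=\Pi g$, and so $r=g-u\in C^1(D)$.

Restrict all functions to one such line, with the parameter $s\in[-1/2,1/2]$. Isotonic regression flattens $g_0$ on $|s|\le\sqrt3/8$ and leaves it unchanged elsewhere. So, if $g$ is close enough to $g_0$, then
\[
r(3/16)\ne0,\qquad u(1/2)>u(3/16),\qquad g'>0\ \text{ on }[3/16,1/2].
\]
Hence $u$ is constant near $3/16$, and its maximal interval of constancy there has a right endpoint $s_*\in(3/16,1/2)$. By maximality, $r(s_*)=0$. Differentiating from the left, we get $r'(s_*)=g'(s_*)>0$. So $r>0$ on an open interval with left endpoint $s_*$, and $u$ is constant on it. As $u$ is continuous, this contradicts maximality.
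\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stat}]
The ``if'' part is contained in Theorem~\ref{th:kernel}. For the converse, apply Lemma~\ref{lem}(i) and rescale. We obtain an increasing sequence of lengths $L\to\infty$ with the following property. On the interval $J:=[-L/2,L/2]$, with Lebesgue measure and the variogram $\Gamma(x-z)$, the ridge operator $S^J$ maps nondecreasing functions to nondecreasing functions, for every $\la>0$. (The normalization of the measure is absorbed by $\la$.) We derive two opposite inequalities, one from an endpoint of $J$ and one from its middle.

\smallskip
\emph{Step 1: the endpoint.} If $y$ is nondecreasing with mean zero, then $Ty=\lim_{\la\to\infty}\la S^Jy$ is nondecreasing. For $0<t<L$, let $y$ equal $1/t$ on the rightmost part of $J$ of length $t$, and $-1/(L-t)$ on the rest. By \eqref{eq:T}, $Ty$ is continuously differentiable, and
\[
0\le2\,(Ty)'(L/2)=\frac{\Gamma(L)-\Gamma(t)}{L-t}-\frac{\Gamma(t)}t .
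\]
With $t=L/N$, this gives
\begin{equation}\label{eq:super}
N\,\Gamma(L/N)\le\Gamma(L)\qquad(N=2,3,\dots).
\end{equation}

\emph{Step 2: the limit operator.} Fix $\la$, and let $K$ be the operator on $L^2(\R)$ with the Fourier multiplier $m/(m+\la)$. We claim that
\begin{equation}\label{eq:lim}
S^Jy\to Ky\quad\text{in $L^2(\R)$, for compactly supported $y\in L^2(\R)$,}
\end{equation}
where functions on $J$ are extended by zero.

For large $L$, the residual $y-S^Jy$ minimizes $\|y-v\|^2+\ip v{Tv}/\la$ over mean-zero $v\in L^2(J)$. By \eqref{eq:T} and \eqref{eq:m}, $\ip v{Tv}=\frac1{2\pi}\int|\hat v|^2m$, where $\hat v$ is the Fourier transform. Put $w:=1+m/\la$. Completing the square shows that the transform of the residual is the best approximation to $\hat y/w$ in $L^2(w\,d\xi)$ by such transforms $\hat v$.

It thus suffices to show that the transforms of derivatives of functions in $C_c^\infty(\R)$ are dense in $L^2(w\,d\xi)$. If $\eta$ is orthogonal to all of them, then $\xi\,\overline{\eta(\xi)}\,w(\xi)$ annihilates the transforms of all test functions. This function is a tempered distribution, because it is integrable against $(1+\xi^2)^{-1}$ by the Cauchy--Schwarz inequality. So it vanishes, and $\eta=0$. This proves \eqref{eq:lim}.

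\smallskip
\emph{Step 3: positivity.} Let $\phi,\chi\in C_c^\infty(\R)$ be nonnegative, and let $Y(x):=\int_{-\infty}^x\phi$. Denote translation by $\tau$ with a subscript, and put $c(\tau):=\ip{K\phi}{\chi_\tau}$. Then $c(\tau)\to0$ as $\tau\to\infty$. Since $Y_\tau-Y$ has compact support, \eqref{eq:lim} gives
\begin{equation}\label{eq:c}
c(0)-c(\tau)=\lim_{L\to\infty}\Big(\int\chi_\tau\,d(S^JY_\tau)-\int\chi_\tau\,d(S^JY)\Big).
\end{equation}
The first integral is nonnegative. The function $S^JY$ is nondecreasing, and its squared norm in $L^2(J)$ is at most $L\|Y\|_\infty^2$. So $|S^JY|\le2\|Y\|_\infty$ on the middle half of $J$.

Take $\tau$ larger than the diameter of the support of $\chi$, and sum \eqref{eq:c} over the shifts $\tau,2\tau,\dots,M\tau$. The shifted supports are disjoint, and they lie in the middle half of $J$ for large $L$. Therefore
\[
\sum_{i=1}^M\big(c(0)-c(i\tau)\big)\ge-4\|\chi\|_\infty\|Y\|_\infty .
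\]
Dividing by $M$ and letting $M\to\infty$, we obtain $\ip{K\phi}\chi=c(0)\ge0$.

Thus $K$ is convolution with a nonnegative measure $p$. Its Fourier transform $\hat p=m/(m+\la)$ is even and bounded by $1$, so $p$ is symmetric and has mass at most $1$. The inequality $1-\cos Nu\le N^2(1-\cos u)$ now gives $1-\hat p(N\xi)\le N^2\big(1-\hat p(\xi)\big)$. That is, $m(\xi)+\la\le N^2\big(m(N\xi)+\la\big)$ almost everywhere. Letting $\la\to0$ along a sequence, we get
\begin{equation}\label{eq:sub}
N^2m(N\xi)\ge m(\xi)\quad\text{for almost all }\xi\qquad(N=2,3,\dots).
\end{equation}

\emph{Step 4: conclusion.} By a change of variables in \eqref{eq:m},
\[
N\,\Gamma(t/N)-\Gamma(t)=\frac1\pi\int(1-\cos t\xi)\big(N^2m(N\xi)-m(\xi)\big)\,d\xi .
\]
For $t=L$, the left-hand side is nonpositive by \eqref{eq:super}, whereas the integrand is nonnegative by \eqref{eq:sub}. So $N^2m(N\xi)=m(\xi)$ almost everywhere, and $N\,\Gamma(t/N)=\Gamma(t)$ for all $t$ and $N$. Since $\Gamma$ is even and continuous, $\Gamma(t)=\Gamma(1)\,|t|$, and $\Gamma(1)>0$ because $m$ is not almost everywhere zero.
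\end{proof}

\end{document}
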